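# Stable and Explosive Functional Dependencies: A Dichotomy for Consistent Query Answering without Repairs in Random Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

Laurent and Spyratos answer queries over an inconsistent table by running the m-Chase, a chase that keeps all conflicting values instead of failing. The m-Chase can declare a row inconsistent although the row violates no dependency and so belongs to every repair. In this paper we ask how far inconsistency spreads in this way in a random table.

We fix a set of functional dependencies over a universe $U$. We draw rows without nulls, independently and uniformly, from domains whose sizes are fixed positive integer powers of $N$. The *load* $\lambda$ is the number of rows divided by the least number of possible values of a left-hand side. In expectation, a fraction $O(\lambda)$ of the rows take part in a violation.

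Our results are: (a) a polynomial-time test, on the dependencies and the exponents of the domain sizes, that classifies every schema as *stable* or *explosive*; (b) for stable schemas, the expected fraction of rows that are inconsistent without taking part in a violation is $O(\lambda^2)$; (c) for explosive schemas, the vanishing load $(\log N)^{-1/(3|U|)}$ makes *every* row inconsistent with high probability; and (d) for all schemas, the bound in (b) holds below a suitable power of $1/\log N$.

## 1 Introduction

A table obtained by merging several sources often violates some of its functional dependencies, and one would still like to query it. The classical solution [2] returns the answers that hold in every *repair*, that is, in every maximal subset satisfying the dependencies. Laurent and Spyratos [12] proposed a solution without repairs. When two rows share a value for the left-hand side of $X\to A$, their *m-Chase* gives both rows the union of their $A$-values. The resulting set-valued rows determine which tuples are true and which are consistent, and only true and consistent tuples are returned.

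As an illustration, consider the table of Figure 1 and the two sets of dependencies
$$F_1=\{AB\to C,\ AC\to B\},\qquad F_2=F_1\cup\{BC\to A\}.$$

| Row | $T$ | m-Chase with $F_1$ | m-Chase with $F_2$ |
|---|---|---|---|
| 1 | $abc$ | $(a)(bb')(cc')$ | $(aa')(bb')(cc')$ |
| 2 | $abc'$ | $(a)(bb')(cc')$ | $(aa')(bb')(cc')$ |
| 3 | $ab'c$ | $(a)(bb')(cc')$ | $(aa')(bb')(cc')$ |
| 4 | $a'b'c'$ | $(a')(b')(c')$ | $(aa')(bb')(cc')$ |

*Figure 1: A row that violates nothing and becomes inconsistent.*

The table satisfies $BC\to A$, so it has the same repairs for $F_1$ and $F_2$, and row 4 is in all of them. However, the m-Chase infers $ab'c'$ from the first three rows. Under $F_2$ this inferred tuple clashes with row 4, which becomes inconsistent. The enlarged rows could now clash with further rows.

Can this effect turn a few violations into the loss of the whole table? The question is relevant to [12], where the percentages of true and of inconsistent tuples are proposed as measures of data quality. We answer it for uniformly random tables and for every set of functional dependencies.

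In the example, take three domains of size $N$ and $\lambda N^2$ random rows, where $\lambda=(\log N)^{-1/9}$. For both $F_1$ and $F_2$, almost all rows belong to every repair. Under $F_1$, almost all rows are also consistent. Under $F_2$, with high probability none is.

Our contributions are the following. They concern a fixed schema and independent uniform rows without nulls, over domains whose sizes are fixed powers of $N$.

1. We give a criterion, checkable in polynomial time, that divides all schemas into stable and explosive ones. As $F_1$ shows, a stable schema may be cyclic.
2. For stable schemas, we prove that the consistent rows and the rows common to all repairs differ by an expected fraction $O(\lambda^2)$ of the table.
3. For explosive schemas, we prove that a random table of load $(\log N)^{-1/(3|U|)}$ has no consistent row, with high probability. The same then holds for every null-free table over the same domains that contains it.
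4. We show that this collapse needs a load of at least some power of $1/\log N$.

Section 2 describes the model and Section 3 states the dichotomy. Sections 4 and 5 prove its two halves. Section 6 discusses earlier work and Section 7 concludes. Two proofs are deferred to the appendices.

## 2 The Model

### 2.1 Terminology and Notation

Let $U$ be a finite set of attributes. Let $FD$ be a nonempty set of dependencies $X\to A$, where $\emptyset\ne X\subseteq U$ and $A\in U\setminus X$. A *table* is a finite family of tuples $t_r$ over $U$, indexed by *rows* $r$. Tables have no nulls, except in Corollary 2. Repeated tuples are allowed; they do not affect which tuples are true or consistent.

We use the following form of the m-Chase. For each attribute $A$ we maintain an equivalence relation $\equiv_A$ on the rows, which is initially equality. The *$A$-cell* of row $r$ is
$$\sigma_r(A)=\{t_u.A\mid u\equiv_A r\}.$$
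Two rows *overlap* on $X$ if their $B$-cells intersect for every $B\in X$. If distinct rows $r,r'$ overlap on $X$ and $X\to A$ is in $FD$, then the *step* $(r,r',X\to A)$ merges their classes in $\equiv_A$. Every step that becomes possible is performed once, even if it merges nothing.

The final cells are the least ones that contain the given values and in which overlap on $X$ implies equal $A$-cells, for each $X\to A$ in $FD$. Thus, in the notation of [12], $a\in\sigma_r(A)$ holds exactly when $I^*(a)$ contains the identifier of $r$.

We write $t\sqsubseteq\sigma_r$ if $t.A\in\sigma_r(A)$ for every attribute $A$ on which $t$ is defined. With the final cells, the definitions of [12] read as follows.

- A tuple $t$ is *true* if $t\sqsubseteq\sigma_r$ for some row $r$.
- A tuple $t$ is *inconsistent* if, for some row $r$, we have $t\sqsubseteq\sigma_r$ and $|\sigma_r(A)|\ge2$ for an attribute $A$ of $t$. Otherwise it is *consistent*.

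Adding rows preserves truth and inconsistency. A row is called consistent if its tuple is.

Each of the four kinds of consistent answer in [12] consists of true and consistent tuples over the select list. In the *max-strongly consistent* answer, each of these must also extend to a consistent tuple that is maximal among the true ones. For the query `select U from T`, all four answers are the set of consistent rows.

A row is *conflicting* if it violates a dependency together with another row. The non-conflicting rows are exactly those that belong to every repair of $T$.

Let $X^+$ be the usual closure of $X$ under $FD$, and let
$$D(X)=\{A\mid Y\to A\text{ is in }FD\text{ for some }Y\subseteq X^+\}.$$
Then $X^+\setminus X\subseteq D(X)\subseteq X^+$. Since cells are nonempty, induction along the computation of $X^+$ shows that, at the end of the m-Chase,
$$\text{rows that overlap on }X\text{ have equal }A\text{-cells for every }A\in D(X).\tag{1}$$

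### 2.2 Random Tables

A *schema* is a triple $(U,FD,w)$, where $w$ gives each attribute a positive integer weight. For an integer $N\ge2$, the domain $dom(A)$ has $N^{w(A)}$ elements. Taking $w=1$ gives domains of equal size. We put $w(X)=\sum_{A\in X}w(A)$, and $dom(X)$ is the set of all $N^{w(X)}$ tuples over $X$.

Let $k$ be the least weight of a left-hand side in $FD$. The left-hand sides of weight $k$ are called *dominant*. The *random table* $T$ has $n$ independent rows, each uniform in $dom(U)$, and its *load* is
$$\lambda=n/N^k.$$
Two rows agree on a given left-hand side with probability at most $N^{-k}$. Hence a row is conflicting with probability at most $|FD|\lambda$.

All constants may depend on the schema. "With high probability" (w.h.p.) means with probability tending to 1 as $N\to\infty$.

## 3 Stable and Explosive Schemas

### 3.1 The Criterion

**Definition 1.** An attribute is *mutable* if it belongs to $D(X)\setminus X$ for some dominant $X$. The *feedback graph* has the mutable attributes as vertices. For mutable $A$ and $B$, it has an arc $B\xrightarrow{X}A$ whenever $X$ is dominant, $B\in X$ and $A\in D(X)$. Loops count as cycles. □

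**Definition 2.** A schema is *explosive* if there exist an arc $B\xrightarrow{X}A$ lying on a cycle of the feedback graph, an attribute $C\in X\setminus\{B\}$ and a dominant set $Y$ such that
$$C\notin Y\qquad\text{and}\qquad D(Y)\cap\{B,C\}\ne\emptyset.$$
Otherwise the schema is *stable*. □

Testing this condition requires only attribute closures and reachability, so it takes polynomial time. Intuitively, a value in a $B$-cell has a small chance of producing another one by going round the cycle. Rows that agree on $Y$ let many different $C$-values work for the same $B$-cell, and each of them gives a separate chance.

**Example 1.** Let $w=1$. The set $F_1$ of the introduction is stable: the only candidate for the role of $C$ in Definition 2 is the attribute $A$, which lies in both left-hand sides. The set $F_2$ is explosive, with $Y=BC$. So is $F_1\cup\{EF\to A\}$, with $Y=EF$, although the added dependency lies on no cycle.

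The set $\{\mathit{City}\ \mathit{Street}\to \mathit{Zip},\ \mathit{Zip}\to \mathit{City}\}$ is explosive for exactly those weights that make both left-hand sides dominant. □

**Proposition 1.**

1. *A schema is stable if it has only one dominant set, or if all its dominant sets are singletons.*
2. *A schema is stable if $FD$ is acyclic, meaning that the graph with edges from the attributes of $X$ to $A$, for each $X\to A$, has no directed cycle.*
3. *Suppose that $X^+=U$ for every left-hand side $X$, and let $H$ be the intersection of the dominant sets. The schema is explosive if and only if $|X\setminus H|\ge2$ for some dominant $X$.*

**Proof.** **1.** In the first case the feedback graph has no arc. In the second there is no attribute $C$.

**2.** A dominant set $X$ contains no other left-hand side. So a left-hand side contained in $X^+$ either equals $X$ or meets $X^+\setminus X$. By induction, every attribute of $D(X)$ is reachable from every attribute of $X$ by a nonempty path. Hence the feedback graph is acyclic.

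**3.** The mutable attributes are those outside $H$, and they all lie in $D(Y)$ for every dominant $Y$. Thus each $B\in X\setminus H$ carries a loop $B\xrightarrow{X}B$, and Definition 2 only asks for a second attribute in $X\setminus H$. □

### 3.2 The Dichotomy

**Theorem 1.** *Fix a schema, and let $T$ be the random table with $n$ rows and load $\lambda$.*

1. *If the schema is stable, there are constants $K,\lambda_0>0$ such that the following holds for all $N$ and $n$. The expected number of rows that are inconsistent but not conflicting is at most $K\lambda^2n$. If $\lambda\le\lambda_0$, the expected number of true tuples over $U$ that are not in $T$ is at most $K\lambda n$.*
2. *If the schema is explosive, then $FD$ contains a dependency $X\to A$ with the following property. If $\lambda\ge\varepsilon(\log N)^{-1/(3|U|)}$ for a fixed $\varepsilon>0$, then w.h.p. every $x\in dom(X)$ has two distinct true extensions $xa$ and $xa'$ over $XA$.*

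Item 1 is proved in Section 4 and item 2 in Section 5. We first state what item 2 means for queries.

**Corollary 1.** *Under the hypotheses of Theorem 1(2), w.h.p. the following holds in $T$, and in every null-free table over the same domains that contains $T$.*

1. *No row is consistent.*
2. *Every query with $A$ in its select list has all four consistent answers empty.*
3. *Every query has an empty max-strongly consistent answer.*

**Proof.** A row with $X$-value $x$ overlaps on $X$ with the rows that make $xa$ and $xa'$ true. So its $A$-cell contains $a$ and $a'$. Hence every true tuple defined on $A$ is inconsistent. This includes all maximal true tuples, since they are defined on $U$. □

In particular, for an explosive schema, take any null-free table with $\Theta(N^k)$ rows that satisfies $FD$. Adding a suitable number $o(N^k)$ of random rows makes all its rows inconsistent w.h.p.

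The contrast survives in the presence of nulls. In [12] a null starts as an empty cell, and the same steps apply.

**Corollary 2.** *Replace each entry of $T$ by a null, independently, with a fixed probability $\theta<1$. For a stable schema, the expected number of inconsistent rows without nulls is $O(\lambda n)$. Under the hypotheses of Theorem 1(2), w.h.p. every row defined on $XA$ is inconsistent.*

**Proof.** Erasing entries can only shrink the final cells. So the first claim follows from Theorem 1(1) and the bound on conflicting rows. The rows without nulls form a random table, w.h.p. of load at least $(1-\theta)^{|U|}\lambda/2$. Apply Theorem 1(2) to this table and argue as in Corollary 1. □

Finally, the load in Theorem 1(2) cannot be lowered beyond a power of $1/\log N$.

**Proposition 2.** *Fix any schema, and let $d$ be the largest number of attributes in a dominant set. There is $\varepsilon_0>0$ such that, for large $N$ and $\lambda\le\varepsilon_0(\log N)^{1-d}$, the expected number of rows that are inconsistent but not conflicting is $O(\lambda^2n)$.*

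**Proof.** See Appendix B. □

## 4 The Stable Case

We show that rows connected by the m-Chase are covered by a witness from a family with only exponentially many members of each size. A union bound then suffices.

The main difficulty comes from the non-dominant dependencies, on which stability places no direct restriction. They apply rarely. However, we must exclude that one application starts a long cascade and thereby creates the large cells that make a cycle dangerous.

### 4.1 Patterns and Fragments

A *pattern* $S$ is a nonempty finite set of rows with an equivalence relation $=_A$ for each attribute. We regard it as a table whose $A$-values are the classes of $=_A$. Its *rank* and its *excess* are
$$\mathrm{rk}(S)=\sum_{A\in U}w(A)\bigl(|S|-|S/{=_A}|\bigr),\qquad \mathrm{ex}(S)=\mathrm{rk}(S)-k(|S|-1).$$
An *equation* $u=_Av$ has weight $w(A)$. If a set of equations forms a forest for each attribute, the pattern it generates has rank equal to its total weight.

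A *copy* of $S$ in a table is an injective map on rows under which $u=_Av$ implies equal $A$-values. In the random table, the expected number of copies of $S$ is at most
$$n^{|S|}N^{-\mathrm{rk}(S)}=n\,\lambda^{|S|-1}N^{-\mathrm{ex}(S)}.\tag{2}$$

Fix a run of the m-Chase on a table. At each step $(r,r',Y\to B)$, *record* one equation $u=_Av$ for each $A\in Y$. We choose it so that $t_u.A=t_v.A$, and so that $u\equiv_Ar$ and $v\equiv_Ar'$ just before the step.

At any moment, the pairs $\{r,r'\}$ of the steps performed so far form a graph. Every class of every $\equiv_A$ lies in one component of this graph. A component, with the relations generated by the equations recorded in it so far, is a pattern that we call a *fragment*. The final components are called *clusters*.

A step is *joining* if it connects two components. An equation of a non-joining step is *new* if it does not follow from earlier equations. A fragment $S$ is built by $|S|-1$ joining steps, and one with left-hand side $Y$ adds $w(Y)$ to the total rank. Therefore
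$$\mathrm{ex}(S)=\sum_{\text{joining steps}}\bigl(w(Y)-k\bigr)+\sum_{\text{new equations}}w(A)\ \ge\ 0.\tag{3}$$

We also observe that **a row that is inconsistent but not conflicting lies in a cluster of at least three rows.** Indeed, suppose that a non-conflicting row $r$ lies in a smaller cluster. No cell of this cluster ever grows, since the first step to enlarge one would exhibit a violation involving $r$. Moreover, every row $r'$ with $t_r\sqsubseteq\sigma_{r'}$ is in this cluster. So $r$ is consistent.

### 4.2 Eliminating the Non-Dominant Dependencies

Consider a graph whose edges are labelled by subsets of $U$. The label of a path is the intersection of the labels of its edges, and the empty path has label $U$. A path is *best* if its label contains the label of every other path with the same ends. For a set $R$ of vertices of a tree $\tau$, we denote by $\tau/R$ the graph obtained by identifying all vertices of $R$.

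**Lemma 1.** *Let $\tau$ be a labelled tree and $R_0$ a nonempty set of its vertices. There is a set $R\supseteq R_0$ with $|R|\le3^{|U|+2}|R_0|$ such that, in every subgraph of $\tau/R$, any two connected vertices are joined by a best path.*

**Proof.** See Appendix A. □

The *dominant chase* is the following variant of the m-Chase. Whenever two rows overlap on a dominant set $X$, it merges their classes in $\equiv_A$ for the mutable attributes $A\in D(X)$, one attribute per step. Cells of the other attributes remain singletons. An attribute of $D(X)$ that is not mutable belongs to $X$, so (1) holds at the end of this chase for every dominant $X$.

A pattern is *linked* if, at the end of its dominant chase, the pairs of rows that overlap on some dominant set form a connected graph. For a set $R$ of rows of $S$, let $S_R$ be the pattern obtained by adding the equations $u=_Av$ for all $u,v\in R$ and all $A\in U$.

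**Lemma 2.** *Let $S$ be a fragment and $R_1$ a nonempty set of its rows. There is a set $R\supseteq R_1$ of at most $3^{|U|+2}(|R_1|+2\,\mathrm{ex}(S))$ rows such that $S_R$ is linked.*

**Proof.** The joining steps form a spanning tree $\tau$ of $S$. To the edge of a step with left-hand side $Y$ we give the *type* $Y$ and the label $Y^+$.

Let $R_0$ consist of $R_1$, the ends of the edges of non-dominant type, and the rows of the new equations. By (3), $|R_0|\le|R_1|+2\,\mathrm{ex}(S)$. Take $R$ from Lemma 1. Every edge of $\tau/R$ that is not a loop has dominant type.

Let $\bar\sigma$ denote the final cells of the dominant chase on $S_R$. The rows of $R$ are identical in $S_R$, so they have the same cells. Thus $\bar\sigma$ is well defined on the vertices of $\tau/R$.

Now replay the steps that built $S$. Let $\Gamma$ be the spanning subgraph of $\tau/R$ formed by the edges of the joining steps replayed so far. We prove the following by induction.

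- **(a)** If $u=_Av$ follows from the equations recorded so far, then $\Gamma$ has a path from $u$ to $v$ whose label contains $A$.
- **(b)** If $u\equiv_Av$ at this point of the run, then $\Gamma$ has a path from $u$ to $v$ on which every type $X$ satisfies $A\in D(X)$.
- **(c)** The ends of each non-loop edge of $\Gamma$ overlap in $\bar\sigma$ on the type of that edge.

The conclusions of (a) and (b) are transitive, so it suffices to check the pairs that a step adds. Note also that the label of a path as in (b) contains $A$.

Consider a joining step $(r,r',Y\to B)$ and one of its equations $u=_Av$. By (b), there are paths from $u$ to $r$ and from $r'$ to $v$. Together with the new edge, they give (a). By (c) and (1), the cell $\bar\sigma(A)$ is constant along each of the two paths. Since $u=_Av$ holds in $S_R$, the cells $\bar\sigma_r(A)$ and $\bar\sigma_{r'}(A)$ intersect. This holds for all $A\in Y$, which gives (c). The new edge gives (b), because $B\in D(Y)$.

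Consider a non-joining step $(r,r',Y\to B)$. It leaves $\Gamma$, and hence (c), unchanged. Each of its equations either follows from earlier ones or has both rows in $R$, so (a) is preserved. For each $A\in Y$, (a) and (b) give a path from $r$ to $r'$ whose label contains $A$. Hence the label of a best path from $r$ to $r'$ contains all of $Y$. Every type $X$ on that path satisfies $Y\subseteq X^+$, and so $B\in D(X)$. This gives (b).

At the end, $\Gamma=\tau/R$ is connected. The rows of $R$ overlap with each other on every set, so (c) shows that $S_R$ is linked. □

### 4.3 A Bounded Number of Rounds

Two disjoint sets of rows of a pattern *fit* if there is a dominant $X$ such that, for each $A\in X$, some $A$-value occurs in both sets. Let $\Pi_0$ be the partition of the rows into singletons. We obtain $\Pi_{i+1}$ from $\Pi_i$ by merging each connected component of the graph of fitting blocks.

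The next lemma is the only place where the definition of stability is used.

**Lemma 3.** *For a stable schema and a linked pattern, $\Pi_{|U|+1}$ has a single block.*

**Proof.** List the strongly connected components $G_1,\dots,G_g$ of the feedback graph so that no arc goes to an earlier component. We claim that, throughout the dominant chase, every class of $\equiv_A$ with $A\in G_i$ lies in a block of $\Pi_i$. We use induction on $i$ and, for fixed $i$, on the steps.

Suppose that a step merges $r$ and $r'$ in $\equiv_A$, where $A\in G_i$, because they overlap on the dominant set $X$. Every mutable attribute of $X$ has an arc to $A$, so it lies in $G_1\cup\dots\cup G_i$.

If $X\cap G_i=\emptyset$, then the classes of all attributes of $X$ lie in blocks of $\Pi_{i-1}$. The blocks of $r$ and $r'$ are therefore equal or fit, and the claim follows.

Otherwise take $B\in X\cap G_i$. The arc $B\xrightarrow{X}A$ lies on a cycle. By stability, each $C\in X\setminus\{B\}$ has two properties: it is not mutable, and it belongs to every dominant $Y$ with $B\in D(Y)$. Hence the $C$-value is constant on each class of $\equiv_B$, and $r=_Cr'$.

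Choose $u\equiv_Br$ and $v\equiv_Br'$, before the step, with $u=_Bv$. Then $u$ and $v$ agree on all of $X$, so they lie in one block of $\Pi_1$. By the induction on steps, $u$ and $r$ lie in one block of $\Pi_i$, and so do $v$ and $r'$. This proves the claim.

It follows that any two rows that overlap on a dominant set lie in one block of $\Pi_{g+1}$. Since the pattern is linked and $g\le|U|$, the lemma follows. □

### 4.4 Counting Witnesses

**Lemma 4.** *Fix a stable schema and integers $p\ge1$ and $\eta\ge0$. There are a constant $K_1\ge1$ and a family $\mathcal W$ of patterns with the following properties.*

1. *Up to isomorphism, $\mathcal W$ has at most $K_1^{\,j}$ members with $j$ rows.*
2. *Let $S$ be a fragment of any table, with $\mathrm{ex}(S)\le\eta$, and let $R_1$ be a nonempty set of at most $p$ of its rows. Then some $W\in\mathcal W$ with $\mathrm{ex}(W)\ge\mathrm{ex}(S)$ has a copy in $S$ that contains $R_1$.*

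**Proof.** Here "bounded" means bounded in terms of the schema, $p$ and $\eta$. Given $S$ and $R_1$, take $R$ from Lemma 2. Let $\nu_A$ be the number of $A$-values that the rows of $R$ have in $S$, and put $\delta=\sum_Aw(A)(\nu_A-1)$. Then $\mathrm{ex}(S_R)=\mathrm{ex}(S)+\delta$, which is bounded.

Form the partitions $\Pi_0,\dots,\Pi_h$ of $S_R$, where $h=|U|+1$. By Lemma 3, $\Pi_h$ has a single block. We regard blocks of different levels as distinct. The *sub-blocks* of a block of $\Pi_i$ are the blocks of $\Pi_{i-1}$ inside it.

*Choosing equations.* In each block of positive level, choose a spanning tree of the graph of fitting sub-blocks. For each tree edge, choose a dominant $X$ and one equation per attribute of $X$ that together show the fit.

There are $|S|-1$ tree edges in all. By induction on the level, their equations form a forest for each attribute, and their total weight is $k(|S|-1)$. Extend these forests to spanning forests of the classes of $S_R$. The *extra* equations needed have total weight $\mathrm{ex}(S_R)$, so their number is bounded.

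*Pruning.* We *keep* the top block. Its *marks* are the rows of $R$ and the rows of the extra equations. We then proceed downwards. In a kept block, keep the smallest subtree that contains all sub-blocks holding a mark. A kept sub-block inherits the marks that lie in it. It also gets as marks those of its rows that occur in the equations of its incident kept edges.

If a block has $b$ marks, its kept subtree has at most $b$ leaves, and hence maximum degree at most $b$. So each kept sub-block has between $1$ and $b(|U|+1)$ marks. As there are $h$ levels below the top, every kept block has a bounded number of marks.

Let $V$ be the set of rows kept at level 0. It contains all marks, and exactly $|V|-1$ tree edges are kept. Call an equation *kept* if it is extra or belongs to a kept edge. The kept equations form forests on $V$, of total weight
$$k(|V|-1)+\mathrm{ex}(S_R).$$

*The witness.* Call a row *$A$-special* if its $A$-value in $S$ occurs in $R$. In $S_R$, the $A$-special rows form one class, and the other classes are those of $S$. So a kept $A$-equation either joins two special rows, or joins two non-special rows and holds in $S$.

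Define a pattern $W$ on $V$ as follows. On the $A$-special rows, $=_A$ is as in $S$. On the other rows, it is generated by the kept equations. The inclusion of $V$ is then a copy of $W$ in $S$ that contains $R_1$. For each $A$, the pattern $W$ has at most $\nu_A-1$ more classes than the kept equations generate. Hence
$$\mathrm{ex}(W)\ge\mathrm{ex}(S_R)-\delta=\mathrm{ex}(S).$$

*Counting.* Let $\mathcal W$ consist of all patterns obtained in this way, and suppose $|V|=j$. There are at most $(h+1)j$ kept blocks. Root each kept subtree and attach its root to the enclosing block. This arranges all kept blocks in one rooted tree. Number the marks of each block, and store the following at that block:

- its level, its number of marks, and which of its marks are which marks of the enclosing block;
- the equations on the kept edge to its parent, if there is one, written with mark numbers;
- at the top level, the extra equations;
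- at level 0, for each $A$, whether the row is $A$-special and, if so, the number of a row of $R$ with the same $A$-value in $S$.

These data determine $W$ up to isomorphism, since each mark can be traced down to its row. Each block stores one of boundedly many possible records, and there are at most $4^i$ rooted trees with $i$ nodes. This gives item 1. □

**Proposition 3.** *Fix a stable schema and an integer $p\ge2$. If $\lambda$ is at most a suitable positive constant, the expected number of sets of $p$ rows that lie in one cluster is $O(n\lambda^{p-1})$.*

**Proof.** Apply Lemma 4 with $\eta=2kp+w(U)$, and let $\lambda\le1/(2K_1)$.

Suppose first that some fragment has excess at least $kp$. By (3), a step creates a fragment whose excess is at most $w(U)$ plus the total excess of the one or two fragments it replaces. So the first fragment with excess at least $kp$ has excess at most $\eta$. By Lemma 4, $T$ then contains a copy of some $W\in\mathcal W$ with $\mathrm{ex}(W)\ge kp$. By (2), this has probability at most
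$$\sum_{j\ge1}K_1^{\,j}\,n\lambda^{j-1}N^{-kp}\le2K_1nN^{-kp}.$$
There are at most $n^p$ sets of $p$ rows, so this case contributes at most $2K_1n\lambda^p$ to the expectation.

Otherwise, Lemma 4 applies to every cluster. Each set of $p$ rows in a cluster then lies in a copy of some $W\in\mathcal W$ of nonnegative excess. By (2), this case contributes at most
$$\sum_{j\ge p}\binom jpK_1^{\,j}\,n\lambda^{j-1}=O(n\lambda^{p-1}).\qquad\square$$

**Proof of Theorem 1(1).** By the observation at the end of Section 4.1, Proposition 3 with $p=3$ gives the first bound for small $\lambda$. For larger $\lambda$ the bound is trivial, once $K$ is large enough.

A true tuple over $U$ that is not in $T$ takes its values from $p$ rows of one cluster, for some $2\le p\le|U|$. Each such set of rows yields at most $|U|^{|U|}$ tuples. Summing Proposition 3 over these values of $p$ gives the second bound. □

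## 5 The Explosive Case

Fix $X,B,C,Y$ as in Definition 2, and a simple cycle through the given arc,
$$A_0\xrightarrow{X_0}A_1\xrightarrow{X_1}\cdots\xrightarrow{X_{\ell-1}}A_\ell,$$
where $A_0=A_\ell=B$, $X_0=X$ and $\ell\le|U|$. Put
$$\mu=\frac{\varepsilon(\log N)^{-1/(3|U|)}}{2(k+2)(2\ell+2)},\qquad q=\frac{\mu^2}{8},\qquad \pi=\Bigl(\frac q2\Bigr)^{\ell},\qquad M=\Bigl\lceil\frac2\pi\Bigr\rceil.$$
Then $M=O((\log N)^{2/3})$, and consequently
$$\mu^M/M!=N^{-o(1)}.\tag{4}$$
Throughout this section $N$ is large.

A *batch* is a table of independent uniform rows, whose number is Poisson with mean $\mu N^k$. For $Z\subseteq U$, the numbers of rows of a batch with the various $Z$-values are independent Poisson variables of mean $\mu N^{k-w(Z)}$. The remaining entries of these rows are independent and uniform. In particular, a given value of a dominant set occurs with probability $1-e^{-\mu}\ge\mu/2$.

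### 5.1 Arcs as Random Maps

A *random map* is a partial map whose values at different arguments are independent. Each value is defined with probability $q$, and is uniform when defined.

**Lemma 5.** *Fix $i<\ell$. From two independent batches and additional independent coins, one can construct a random map $f_i$ from $dom(X_i)$ to $dom(A_{i+1})$ with the following property. W.h.p., in every table containing the two batches, all rows $r$ and all $x$ at which $f_i$ is defined satisfy*
$$x\sqsubseteq\sigma_r\ \Longrightarrow\ f_i(x)\in\sigma_r(A_{i+1}).\tag{5}$$

**Proof.** Write $A=A_{i+1}$. We treat the tuples $x\in dom(X_i)$ in a fixed order. Let $u$ be the first row of the first batch with $X_i$-value $x$, if there is one.

If $A\notin X_i$, the candidate for $f_i(x)$ is $t_u.A$. It exists with probability at least $\mu/2$, and it is uniform.

Suppose that $A\in X_i$. Since $A$ is mutable, there is a dominant $X'$ with $A\in D(X')\setminus X'$. As $X'\ne X_i$ and both have weight $k$, the number $F=N^{w(X'\setminus X_i)}$ is at least $N$. The tuple $x'=t_u.X'$ is uniform in the *fibre* formed by the $F$ tuples over $X'$ that agree with $x$ on $X_i\cap X'$.

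If $x'$ has not been produced before, let $v$ be the first row of the second batch with $X'$-value $x'$, if there is one. The candidate is $t_v.A$. As long as at most half of the fibre has been produced, a candidate exists with conditional probability at least $(\mu/2)(1/2)(\mu/2)=q$, and it is uniform.

The number of rows of the first batch whose $X'$-value lies in a given fibre is Poisson with mean $\mu F$. It exceeds $F/2$ with probability at most $e^{-N/2}$. So w.h.p. no fibre is ever more than half produced. If this fails, we draw the remaining values of $f_i$ from the additional coins.

In both cases, we discard the candidate with the probability that makes $f_i(x)$ defined with conditional probability exactly $q$. This gives the required distribution. Finally, if $x\sqsubseteq\sigma_r$, then (1) gives $\sigma_r(A)=\sigma_u(A)$, and in the second case also $\sigma_u(A)=\sigma_v(A)$. This proves (5). □

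### 5.2 Making Every Left-Hand Side Value True

**Proposition 4.** *In the union of $2\ell+2$ independent batches, w.h.p. every tuple of $dom(X)$ is true.*

**Proof.** We use $2\ell$ batches to obtain independent maps $f_0,\dots,f_{\ell-1}$ from Lemma 5. Call the other two batches $T'$ and $T''$.

Let $P=X\setminus\{B\}$, and fix $y\in dom(P)$. We describe an exploration that outputs values $b$ such that $yb$ is true, provided that (5) holds for all $i$. We show that it outputs all of $dom(B)$, except with probability at most $\exp(-N^{1/9})$. A union bound over $y$ then proves the proposition, since the failure probability in Lemma 5 is paid only once.

*Seeds.* Let $\mathcal Y$ be the set of tuples over $Y$ that agree with $y$ on $Y\cap P$. Then $|\mathcal Y|=N^{k-w(Y\cap P)}\ge N^{w(B)}$. Call $v\in\mathcal Y$ a *seed* if $T'$ has a row extending both $v$ and $y$, and $T''$ has at least $M$ rows extending $v$.

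These events are independent and equally likely for the different $v$. By (4), the expected number of seeds is at least
$$|\mathcal Y|\cdot\frac\mu2N^{-w(P\setminus Y)}\cdot e^{-\mu}\frac{\mu^M}{M!}=N^{w(B)-o(1)}.$$
Put $m=\lceil N^{w(B)-1/8}\rceil$ and $s=\lceil N^{1/4}\rceil$. By Chernoff's bound, there are at least $m$ seeds, except with probability $e^{-m/4}$. Condition on this event, and choose $m$ seeds at random, in random order. They form a uniform sequence of distinct elements of $\mathcal Y$. We reveal them one at a time, and run one *trial* for each.

*Anchors.* For the current seed, let $u_0$ be the first suitable row of $T'$, and let $u_1,\dots,u_M$ be the first suitable rows of $T''$. Put $b_0=t_{u_0}.B$. For $1\le j\le M$, define a tuple $z_j$ over $U$, called an *anchor*, and a row $\rho_j$:

- If $B\in D(Y)$, then $z_j$ is $t_{u_j}$ with its $B$-value replaced by $b_0$, and $\rho_j=u_j$.
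- Otherwise $C\in D(Y)$. Then $z_j$ is $t_{u_0}$ with its $C$-value replaced by $t_{u_j}.C$, and $\rho_j=u_0$.

The rows $u_0,\dots,u_M$ agree on $Y$. So in both cases (1) gives
$$z_j\sqsubseteq\sigma_{\rho_j},\qquad z_j.B=b_0,\qquad\sigma_{\rho_j}(B)=\sigma_{u_0}(B).\tag{6}$$

Let $P_0=X\setminus\{B,C\}$. Since $C\notin Y$, we have $Y\cap P\subseteq P_0$. Given the earlier trials, the seed is uniform on at least half of $\mathcal Y$. The entries of $z_j$ outside $Y\cup P_0$ are uniform, and independent of each other and of the seed. Hence, for every $Z\subseteq U$, the restriction $z_j.Z$ takes any given value with conditional probability at most
$$2N^{-w(Z\setminus P_0)}\le2N^{k-w(Z)-w(B)-w(C)}.\tag{7}$$

*A trial.* For $a\in dom(A_i)$, let $z_j[i,a]$ be the tuple over $X_i$ that has value $a$ on $A_i$ and agrees with $z_j$ elsewhere. Call $a$ *stale* if, for some current anchor $z_j$, the map $f_i$ has already been evaluated at $z_j[i,a]$, in this trial or an earlier one. A $B$-value also becomes stale when it enters the queue of the current trial.

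The trial is *good* if, at its start:

- the values $z_1.C,\dots,z_M.C$ are distinct;
- $b_0$ is not stale;
- at most a quarter of each $dom(A_i)$ is stale.

A trial that is not good is abandoned. A good trial puts $b_0$ in a queue. It then processes values from the queue until the queue is empty or $s$ values have been processed. To process $b$, it runs, for $j=1,\dots,M$ in turn, the *chain*
$$a_0=b,\qquad a_{i+1}=f_i\bigl(z_j[i,a_i]\bigr)\quad(0\le i<\ell).$$
The chain stops as soon as some $a_{i+1}$ is undefined or stale. Every value $a_\ell$ obtained is *output*. If it is not stale, it also enters the queue.

By (5), (6) and induction, $a_i\in\sigma_{\rho_j}(A_i)$ along every chain. So every output value $b$ lies in $\sigma_{u_0}(B)$. Since $t_{u_0}.P=y$, the tuple $yb$ is true.

*Most trials are good.* Over all trials, each $f_i$ is evaluated at most $msM$ times. Apply (7) with $Z=X_i\setminus\{A_i\}$. Given the earlier trials, the expected fraction of stale values in $dom(A_i)$ at the start is at most
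$$2msM^2N^{-w(B)-w(C)}\le N^{-7/8+o(1)}.$$
By (7) with $Z=X$, the same quantity bounds the probability that $b_0$ is stale. The values $z_j.C$ are independent and uniform, so they are distinct except with probability $M^2/N$. By Markov's inequality, each trial is good with conditional probability $1-o(1)$.

*Good trials are often long.* No map is ever evaluated twice at the same argument. For $i\ge1$, this is because $a_i$ is not stale. For $i=0$, it is because $b$ was not stale before entering the queue, and the tuples $z_j[0,b]$ differ on $C$.

A trial makes at most $sM+1\le N/4$ further values of each domain stale. So at least half of each $dom(A_i)$ is non-stale throughout a good trial. Each chain therefore adds a value to the queue with conditional probability at least $(q/2)^\ell=\pi$.

Thus, until it stops, the trial dominates a Galton–Watson process with offspring distribution $\mathrm{Bin}(M,\pi)$. The generating function of this distribution, evaluated at $1/4$, is at most $e^{-3/2}<1/4$. So the extinction probability is at most $1/4$. Altogether, given the earlier trials, each trial processes $s$ values with probability at least $1/2$. In that case it produces at least $s-1$ outputs.

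*Covering the domain.* Except with probability $e^{-m/8}$, at least $m/4$ trials process $s$ values. There are then at least $N^{w(B)+1/8}/5$ outputs.

The outputs are the defined values of $f_{\ell-1}$ at previously unexamined arguments. So we may regard them as an initial part of a sequence of independent uniform elements of $dom(B)$. The first $\lceil N^{w(B)+1/8}/5\rceil$ terms of such a sequence miss some element with probability at most $N^{w(B)}\exp(-N^{1/8}/5)$.

The three failure probabilities add up to less than $\exp(-N^{1/9})$, as required. □

**Proof of Theorem 1(2).** Since $X$ is dominant, $FD$ contains a dependency $X\to A$. Take $k+2$ independent tables as in Proposition 4. Their total number of rows is Poisson with mean at most $n/2$. So we can couple them with $T$ in such a way that w.h.p. $T$ contains all of them.

For $x\in dom(X)$, let $V_i(x)$ be the set of values $a\in dom(A)$ such that $xa$ is true in the $i$-th table. By Proposition 4, w.h.p. all these sets are nonempty.

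Since $A\notin X$, the distribution of $V_i(x)$ is invariant under permutations of $dom(A)$. So $V_i(x)$ equals a given singleton with probability at most $1/N$. Hence all $k+2$ sets are the same singleton with probability at most $N^{-k-1}$. There are $N^k$ tuples $x$, so w.h.p. $\bigcup_iV_i(x)$ has at least two elements for every $x$. Truth is preserved when rows are added, which proves the claim for $T$. □

## 6 Related Work

### 6.1 The m-Chase and Random Databases

The semantics studied here is that of Laurent and Spyratos [12], which builds on their work [11]. They bound the running time of the m-Chase and show by examples that their answers are incomparable with the repair-based ones. Theorem 1 makes this comparison quantitative for the query that returns whole rows. The two approaches agree to first order in $\lambda$ on stable schemas, and can differ on almost every row on explosive ones.

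Their later work [13] treats star schemas, with a modified notion of conflict. The dependencies of a star schema are acyclic, so they are stable by Proposition 1.

Tables with independent random rows were studied by Demetrovics, Katona, Miklós, Seleznjev and Thalheim [10], who ask which keys and dependencies *hold* in such a table. Our question concerns the effect of dependencies that fail. We know of no earlier probabilistic analysis of the m-Chase.

Merging values by set union also occurs in entity resolution, notably in Swoosh [3], in matching dependencies with matching functions [4] and in local merges [5]. The chaining of unrelated records into very large clusters has been observed experimentally in that field [14].

### 6.2 Comparison with Jigsaw Percolation

The closest probabilistic model is jigsaw percolation, introduced by Brummitt, Chatterjee, Dey and Sivakoff [7]. Several graphs are given on one vertex set, and two clusters merge when they are adjacent in all of them. For two independent random graphs, Bollobás, Riordan, Slivken and Smith [6] found the threshold up to a constant, and Cooley, Kapetanopoulos and Makai [9] found the constant. Cooley and Gutiérrez [8] treated more graphs.

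We borrow three things from this literature:

- the idea that a rare small configuration can start unbounded growth;
- the partitions $\Pi_i$ of Section 4.3, which are the rounds of a jigsaw process;
- the first-moment argument of [6], which we adapt in Proposition 2.

The device of examining the first fragment to cross a threshold goes back to Aizenman and Lebowitz [1]. The cutting of paths in Appendix A is an elementary relative of Simon's factorization forests [15].

The jigsaw results concern one merging rule, acting on whole clusters. In the m-Chase each attribute has its own partition, and the dependencies determine which partitions feed which. Whether a collapse can occur at vanishing load then depends on the schema, and Theorem 1 decides this for every schema.

## 7 Concluding Remarks and Future Work

We have shown that, on uniformly random tables, every schema is stable or explosive, and that a simple test tells which. For a stable schema, the expected fraction of inconsistent rows equals that of conflicting rows up to $O(\lambda^2)$. It is then a faithful measure of how dirty the table is. For an explosive schema, the first fraction can be 1 while the second tends to 0.

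Two questions remain. First, for an explosive schema we locate the transition only between loads of order $(\log N)^{1-d}$ and $(\log N)^{-1/(3|U|)}$. We do not determine the exponent, and these asymptotic bounds are not estimates for tables of practical size. Second, our model is uniform. Corollary 1 applies to any null-free table over the same domains once random rows are added, but the bounds for stable schemas are not claimed for skewed or correlated data.

## Appendix A: Proof of Lemma 1

Call a path *homogeneous* if it splits into three nonempty consecutive parts, each with the same label as the whole path. A *segment* is a single edge or a homogeneous path.

We first show, by induction on $j$, that a nonempty path with label $Z$ and $|U\setminus Z|\le j$ can be cut into at most $3^{j+1}-1$ segments. Remove the shortest nonempty prefix with label $Z$, and repeat as long as possible.

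If three prefixes can be removed, the path is homogeneous: append the remainder to the third prefix. Otherwise at most two are removed. Each of them, without its last edge, is empty or has a label strictly containing $Z$. The same holds for the remainder. So the path consists of at most two single edges and at most three paths with strictly larger labels; for $j=0$ there are no such paths. This gives at most $2+3(3^j-1)=3^{j+1}-1$ segments.

Now let $\tau_0$ be the smallest subtree of $\tau$ containing $R_0$. The vertices of $R_0$ and the vertices of degree at least 3 in $\tau_0$ cut it into fewer than $2|R_0|$ paths. Cut each of these into segments as above. Let $R$ consist of $R_0$ and the ends of all segments. Then $|R|\le3^{|U|+2}|R_0|$.

The cycles of $\tau/R$ are exactly the segments, each closed up at the identified vertex, and they are edge-disjoint. Hence, in any subgraph, all paths between two given vertices use the same bridges and cross the same cycles, with the same entry and exit vertices. They differ only in which of the two arcs they take in each cycle.

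Paths use no loops, so each cycle crossed comes from a homogeneous segment, with label $Z$, say. The entry and exit vertices lie in the interiors of at most two of its three parts. One of the two arcs therefore contains a whole part and has label exactly $Z$. The label of the other arc contains $Z$. Taking that other arc in each cycle gives a best path. □

## Appendix B: Proof of Proposition 2

By Section 4.1, it suffices to bound the expected number of rows in clusters of size at least 3. Put $L=\lceil k\log_2N\rceil$. We may assume $\lambda\le1$, so that $n\le2^L$.

Consider a fragment with $j\ge2$ rows, of whose joining steps $i$ have a non-dominant left-hand side. The equations of its joining steps form a forest for each attribute. Their total weight is at least $k(j-1)+i$, and their number lies between $j-1$ and $d(j-1)+|U|i$.

On a given set of $j$ rows, the number of ways to choose $b\ge j-1$ equations is at most $\binom{|U|j^2}{b}\le(6|U|j)^b$. Let $E_j$ be the expected number of $j$-element sets that are the row set of a fragment. For $j\le2L$ and large $N$, we get
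$$jE_j\le\frac{n^j}{(j-1)!}\sum_{i\ge0}2(6|U|j)^{d(j-1)+|U|i}N^{-k(j-1)-i}\le n\bigl(K_2\lambda j^{d-1}\bigr)^{j-1},$$
where $K_2=4e(6|U|)^d$. Here we used $(j-1)!\ge(j/e)^{j-1}$.

Choose $\varepsilon_0$ so that $K_2\lambda(2L)^{d-1}\le1/4$. Then, for $3\le j\le2L$,
$$jE_j\le n\lambda^2K_2^2\,j^{2d-2}\,4^{3-j}.$$

A step at most doubles the size of the largest fragment. So if some cluster has more than $L$ rows, some fragment has $j$ rows with $L<j\le2L$. In that case we count all $n\le2^j$ rows. The required expectation is therefore at most
$$\sum_{j=3}^{2L}2^j\,jE_j=O(n\lambda^2).\qquad\square$$
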